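\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{teor}{Theorem}[section]
\newtheorem{lem}[teor]{Lemma}
\newtheorem{prop}[teor]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[teor]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\epsilon}
\newcommand{\sX}{\mathsf X}
\newcommand{\sM}{\mathsf M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\TAP}{TAP}

\begin{document}
\title{On the GREM structure of TAP states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the relevant TAP states of the Sherrington-Kirkpatrick model are organized as in a GREM. At every temperature and external field, and without perturbing the Hamiltonian, all states with nearly optimal TAP free energy are ultrametric: violating ultrametricity has an extensive cost in free energy. We also determine the branching of the tree. To first order in $\e$, there are $\exp N\zeta(q-)\e$ distinct states of self-overlap $q$ within $\e$ of equilibrium, where $\zeta$ is the Parisi order parameter. To the same order, the states within $\e$ of equilibrium contain a tree with $e^{N\gamma_k}$ branches at the levels $q_k$ if and only if $\sum_k\gamma_k/\zeta(q_k-)\le\e$.
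\end{abstract}
\maketitle

\section{Introduction}

In Derrida's Generalized Random Energy Model (GREM) \cite{D}, the configurations are by definition the leaves of a tree with exponentially many branches at each level. The Parisi theory \cite{MPV} asserts that the Sherrington-Kirkpatrick (SK) model, in whose definition no tree appears, organizes itself in the same way. Its Hamiltonian is
\[
H(x):=\frac{\beta}{\sqrt{2N}}\sum_{k,l=1}^NJ_{kl}x_kx_l+h\sum_{k=1}^Nx_k ,
\]
with $\beta>0$, $h\in\R$ and independent standard Gaussians $J_{kl}$. The objects expected to sit on the tree are the solutions of the Thouless-Anderson-Palmer (TAP) equations \cite{TAP}
\begin{equation}\label{tap}
m_k=\tanh\big(\partial_kH(m)-\beta^2(1-q)m_k\big),\qquad q=\frac1N\sum_{l}m_l^2,
\end{equation}
whose free energy is close to the equilibrium value.

Sebastiani and Schmidt \cite{SS}, continuing their work with Kistler \cite{KSS}, turn this picture into a solvable model. They express the free energy of a TAP solution through its local fields, index the relevant solutions by a tree with $e^{N\gamma_k}$ branches at level $k$, and replace the fields by GREM variables. The rates $\gamma_k$ enter the resulting Parisi function through the term
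\begin{equation}\label{gremterm}
\sum_{k=1}^n\frac{\gamma_k}{\zeta_k},\qquad 0<\zeta_1\le\dots\le\zeta_n\le1,
\end{equation}
where the $\zeta_k$ are variational parameters. In that approach the tree is an assumption and its rates are free. Here we prove that the tree is present in the SK model itself, and we compute its rates.

First, \emph{every} triple of nearly optimal TAP states is ultrametric. In terms of spins, non-ultrametric triples have exponentially small Gibbs probability. Second, \eqref{gremterm} is, to first order, the free energy one has to give up in the SK model to find a tree of TAP states with rates $\gamma_k$. The parameters $\zeta_k$ are the values of the Parisi order parameter.

\begin{rem}
Panchenko's ultrametricity theorem \cite{Pu} concerns typical triples and requires the Ghirlanda-Guerra identities, which are usually enforced by a perturbation. It gives no information at the exponential scale. An extensive cost for violations was predicted by Franz, Parisi and Virasoro \cite{FPV}. Panchenko and Talagrand \cite{PT} showed that there is no such cost in the spherical $2$-spin model, so a proof has to use the Ising spins. We know of no earlier proof for the SK model.

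That the order parameter is the slope of the complexity is a basic postulate of the physics literature \cite{MPV,Mo,ACGP}. Chen, Handschy and Lerman \cite{CHL} found exponentially many valleys, without a sharp rate. For spherical models, Subag \cite{S1} obtained sharp counts in the pure case, and Huang and Sellke \cite{HS} constructed exponentially branching trees. For Ising spins, Boursier \cite{B1} bounds annealed and conditionally annealed counts of TAP states, while \cite{B2,Pei} treat the rare states above equilibrium. Our counts are quenched and allow full replica symmetry breaking.
\end{rem}

Section \ref{sec:res} contains the precise statements. The remaining sections contain the proofs.

\section{Definitions and results}\label{sec:res}

Write $\ip xy:=N^{-1}\sum_kx_ky_k$ and $\|x\|^2:=\ip xx$. Let $\Sigma_N:=\{\pm1\}^N$, let $Z(A):=\sum_{\sigma\in A\cap\Sigma_N}e^{H(\sigma)}$, and let $G:=Z(\cdot)/Z(\Sigma_N)$ be the Gibbs measure. The covariance of $H$ is $N\xi(\ip xy)$, with $\xi(t)=\beta^2t^2/2$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $N\to\infty$, all other parameters being fixed.

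We identify a probability measure $\nu$ on $[0,1]$ with its distribution function, and let $\Phi_\nu$ solve
\[
\partial_t\Phi_\nu+\tfrac12\xi''(t)\big(\partial_x^2\Phi_\nu+\nu(t)(\partial_x\Phi_\nu)^2\big)=0,\qquad\Phi_\nu(1,x)=\log2\cosh x .
\]
By the Parisi formula \cite{Gu,T}, $N^{-1}\log Z(\Sigma_N)$ converges to
\[
P:=\min_\nu\Big\{\Phi_\nu(0,h)-\frac12\int_0^1t\xi''(t)\nu(t)\,dt\Big\}.
\]
The minimizer $\zeta$ is unique \cite{AC}. We put $\Phi:=\Phi_\zeta$, $\chi(q):=\int_q^1\zeta(t)\,dt$ and $\zeta(q-):=\zeta([0,q))$. The smallest and largest points of $\supp\zeta$ are denoted by $q_-$ and $q_+$.

Let $\Lambda_\nu(q,a):=\inf_x\{\Phi_\nu(q,x)-ax\}$. For a law $\mu$ on $[-1,1]$ with second moment $q$, set
\[
\TAP(\mu,\nu):=\int\Lambda_\nu(q,a)\,\mu(da)-\frac12\int_q^1t\xi''(t)\nu(t)\,dt .
\]
With $\mu_m$ the empirical measure of the coordinates of $m\in[-1,1]^N$, the TAP free energy of Chen, Panchenko and Subag \cite{CPS} is
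\[
F(m):=\min_\nu F_\nu(m),\qquad F_\nu(m):=H(m)/N+\TAP(\mu_m,\nu).
\]
The choice $\nu\equiv1$ gives the classical expression of \cite{TAP}. We call $\|m\|^2$ the \emph{level} of $m$, and we call $m$ an \emph{$\e$-state} if $F(m)\ge P-\e$. For small $\e$, the $\e$-states of level close to $q_+$ solve \eqref{tap} approximately (Lemma \ref{rigid}). Those of lower level are the ancestor states of the Parisi theory.

\begin{teor}[Ultrametricity]\label{ultra}
For all $\beta>0$, $h\in\R$ and $\delta>0$ there is $\e>0$ such that, for large $N$,
\begin{equation}\label{ugibbs}
\E\,G^{\otimes3}\Big(|\ip{\sigma^1}{\sigma^3}|\le\min\big\{|\ip{\sigma^1}{\sigma^2}|,|\ip{\sigma^2}{\sigma^3}|\big\}-\delta\Big)\le e^{-\e N},
\end{equation}
and such that w.h.p. all triples of $\e$-states satisfy
\[
|\ip{m^1}{m^3}|\ge\min\big\{|\ip{m^1}{m^2}|,|\ip{m^2}{m^3}|\big\}-\delta .
\]
\end{teor}

The absolute values account for the spin flip symmetry at $h=0$.

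States are counted at a small resolution $\rho$. A set is \emph{$\rho$-separated} if its points are at mutual distance at least $\rho$. Put $I_\rho(q):=[q-\sqrt\rho,\,q+\rho^3]$, and let $\mathcal N_N(q,\rho,\e)$ be the largest size of a $\rho$-separated set of $\e$-states with levels in $I_\rho(q)$.

\begin{teor}[Complexity]\label{count}
Let $q\in\supp\zeta$ with $q>q_-$, and let $\kappa>0$. For every small enough $\rho$, and then every small enough $\e>0$, w.h.p.
\[
\Big|\frac1N\log\mathcal N_N(q,\rho,\e)-\zeta(q-)\,\e\Big|\le\kappa\e .
\]
\end{teor}

Now fix levels $q_-<q_1<\dots<q_n$ in $\supp\zeta$. Given rates $\gamma_1,\dots,\gamma_n>0$, let $n_k:=\lceil e^{N\gamma_k}\rceil$. A \emph{$(\gamma,\rho,\tau)$-tree} is a family of points $m^\alpha\in[-1,1]^N$, indexed by $\alpha=(\alpha_1,\dots,\alpha_k)$ with $0\le k\le n$ and $1\le\alpha_j\le n_j$, with the following property. For each $\alpha$ of length $k-1$, the children $m^{\alpha a}$, $a\le n_k$, are $\rho$-separated, have levels in $I_\rho(q_k)$, and satisfy
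\begin{equation}\label{centre}
\frac1{n_k}\sum_{a\le n_k}\ip{m^{\alpha a}-m^\alpha}{w}^2\le\tau\|w\|^2\qquad\text{for all }w\in\R^N .
\end{equation}
Condition \eqref{centre} says that each node is the center of its children. It implies that the overlap of two typical leaves is the level of their last common ancestor, up to $O(\sqrt\tau)$.

\begin{teor}[GREM law]\label{grem}
Let $\kappa\in(0,1)$. For every small enough $\rho$, and then every small enough $\e>0$, the following holds for all rates $\gamma$.
\begin{itemize}
\item[i)] If $\sum_k\gamma_k/\zeta(q_k-)\le(1-\kappa)\e$, then for every $\tau>0$ there is w.h.p. a $(\gamma,\rho,\tau)$-tree consisting of $\e$-states.
\item[ii)] If $\sum_k\gamma_k/\zeta(q_k-)\ge(1+\kappa)\e$, then for some $\tau>0$ there is w.h.p. no $(\gamma,\rho,\tau)$-tree whose leaves are all $\e$-states.
\end{itemize}
\end{teor}

\begin{rem}
Nothing is assumed about the shape of $\zeta$. For $h=0$ and $\beta>1$ its support is $[0,q_+]$ by a theorem of Lopatto \cite{L}, so the levels may then be chosen freely. Theorems \ref{count} and \ref{grem} are first order statements in $\e$, and they count macroscopically distinct states rather than exact critical points. We make no claim that the local fields of different states are independent.
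\end{rem}

Section \ref{sec:pre} collects properties of $F$. In Section \ref{sec:ultra} we assume that a non-ultrametric triple costs nothing, and describe its ancestors both by the cavity method and by the TAP equations. The two descriptions turn out to be compatible only on a tree. In Section \ref{sec:grem} we read off the number of states from their response to an independent random Hamiltonian.

\section{TAP states and the Gibbs measure}\label{sec:pre}

A \emph{mixture} is an even power series $\psi$ with nonnegative coefficients, $\psi(0)=0$ and $\psi(2)<\infty$. The definitions above make sense for any nonzero mixture $\xi$, and everything before Lemma \ref{rigid} is stated in this generality. We freely use Gaussian concentration, and the fact that w.h.p. $H/N$ is bounded and Lipschitz on $[-1,1]^N$ with constants independent of $N$. The function $\TAP(\mu,\nu)$ is jointly continuous, and its minimizer $\nu$ is unique on $[q,1]$ \cite[Theorem 12]{CPS}.

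Points $x^1,\dots,x^n$ of the cube form a \emph{$\tau$-star around $m$} if
\[
|\ip{x^j-m}{m}|\le\tau,\qquad|\ip{x^i-m}{x^j-m}|\le\tau\quad(i\ne j).
\]
The star is \emph{centered} if $m$ is the average of its points. Many points with nearly equal mutual overlaps form a centered star. By Ramsey's theorem, for given $\tau$ and large $n$ there is therefore $n'$ such that any $n'$ points of the cube contain a centered $\tau$-star of size $n$. The use of stars goes back to Subag \cite{S2}, and Ramsey's theorem is used in this context in \cite{Pei}. Let
\[
T(m):=\frac1{nN}\log\sum\exp\sum_{j\le n}H(\sigma^j),
\]
where the sum runs over the $\tau$-stars around $m$ in $\Sigma_N^n$. Theorems 1 and 2 and Remark 8 of \cite{CPS} state that for $\kappa>0$, small $\tau$, large $n$ and $q\in\supp\zeta$, w.h.p.
\begin{equation}\label{cps}
\sup_m|T(m)-F(m)|\le\kappa,\qquad\Big|\max_{\|m\|^2=q}F(m)-P\Big|\le\kappa .
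\end{equation}

A \emph{$(k,\tau)$-neighborhood} of $m$ is a convex set of the form
\[
\{x\in[-1,1]^N:\ |\ip{x-m}{w_l}|\le\tau\text{ for }l\le k\},\qquad\|w_l\|\le2 .
\]
The next lemma shows that $F-P$ is the exponent of the Gibbs weight of small neighborhoods.

\begin{lem}\label{weak}
Let $\kappa>0$. In a), $k$ and $\tau$ are arbitrary. In b)--d), $\tau$ is small enough and $n$ is then large enough. W.h.p. the following hold.
\begin{itemize}
\item[a)] $N^{-1}\log Z(V)\ge F(m)-\kappa$ for every $m$ and every $(k,\tau)$-neighborhood $V$ of $m$.
\item[b)] For every $x\in\R$, the centered $\tau$-stars in $\Sigma_N^n$ whose center has $F\le x$ have total weight at most $e^{nN(x+\kappa)}$.
\item[c)] Let $U$ be convex and let $I$ be an interval. Suppose that, with probability $e^{-o(N)}$, all overlaps of $n'$ samples from $G(\cdot\,|\,U)$ lie in $I$. Then some $m\in U$ with level within $3\tau$ of $I$ has $F(m)\ge N^{-1}\log Z(U)-2\kappa$.
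\item[d)] $n^{-1}\sum_jF(m^j)\le F(m)+\kappa$ for every $\tau$-star $(m^j)$ around any $m$. Moreover every $m$ has an $(n,\tau)$-neighborhood on which $F\le F(m)+\kappa$.
\end{itemize}
\end{lem}

\begin{proof}
a) Consider a $\tau_1$-star around $m$, with $\tau_1\le\tau^2/8$. If $s$ of its points violate a given constraint of $V$, then Cauchy-Schwarz gives $s\tau\le2(4s+\tau_1s^2)^{1/2}$, so $s\le32/\tau^2$. With $s_0:=32k/\tau^2$ we get $e^{nNT(m)}\le2^nZ(V)^{n-s_0}Z(\Sigma_N)^{s_0}$. Apply \eqref{cps} with $\tau_1$ small and $n$ large.

b) A centered $\tau$-star is a $C\tau$-star around the point nearest to its center in a grid of mesh $\tau$. The grid has $(C/\tau)^N$ points, so \eqref{cps} gives the claim for large $n$.

c) By Ramsey's theorem, the centered stars in $U$ with overlaps in $I$ have weight at least $e^{-o(N)}Z(U)^n$. The argument of b), applied to these stars, gives a center as required.

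d) Choose $\sigma^1,\dots,\sigma^n$ successively. Take $\sigma^j$ in the neighborhood of $m^j$ with tolerance $\tau$ and test vectors $m$, all $m^i-m$, and $\sigma^i-m$ for $i<j$. Every such choice is a $3\tau$-star around $m$, so a) and \eqref{cps} give the inequality. If the last assertion failed at $m$, we could successively pick a $\tau$-star around $m$ whose points all have $F>F(m)+\kappa$.
\end{proof}

We next recall the optimality conditions of \cite{AC,JT}. Given $\nu$ and an initial law at time $q$, let
\begin{gather*}
d\sX_t=\xi''(t)\nu(t)\sM_t\,dt+\sqrt{\xi''(t)}\,dB_t,\qquad\sM_t:=\partial_x\Phi_\nu(t,\sX_t),\\
g(t):=\E\sM_t^2,\qquad c(t):=\E\,\partial_x^2\Phi_\nu(t,\sX_t).
\end{gather*}
By It\^o's formula $\sM$ is a martingale, $g'=\xi''\E(\partial_x^2\Phi_\nu)^2$ and $c'=-\nu g'$. Also $c(1)=1-g(1)$.

Suppose that $\nu=\zeta$, $q=0$ and $\sX_0=h$, or else that $\nu$, viewed as a measure on $[q,1]$, minimizes $\TAP(\mu,\cdot)$ and $\sM_q$ has law $\mu$. The first variation in $\nu$ shows that $s\mapsto\int_s^1\xi''(t)(g(t)-t)\,dt$ is minimal on $\supp\nu$. Hence $1\notin\supp\nu$ and
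\begin{equation}\label{opt}
g(s)=s,\quad g'(s)\le1\quad(s\in\supp\nu),\qquad c(t)+\nu(t)(g(t)-t)=\int_t^1\nu(s)\,ds .
\end{equation}
The last identity follows from the first by integrating $c'=-\nu g'$ by parts. Unless stated otherwise, $\sX,\sM,g,c$ now refer to the SK model with $\nu=\zeta$ and $\sX_0=h$.

\begin{lem}\label{rigid}
Let $\kappa>0$ and $q\le q'$. There is $\e>0$ such that w.h.p. the following hold.
\begin{itemize}
\item[a)] $\sup F\le\sup F_\zeta\le P+\kappa$.
\item[b)] Let $m,m'$ be $\e$-states with $(\|m\|^2,\ip m{m'},\|m'\|^2)$ within $\e$ of $(q,q,q')$. Then the empirical law of $(m_k,m'_k)$ is within $\kappa$ of the law of $(\sM_q,\sM_{q'})$ in the Prokhorov metric.
\item[c)] Every $\e$-state $m$ with level within $\e$ of $q$ satisfies
\[
\big\|m-\partial_x\Phi\big(q,\nabla H(m)-\beta^2\chi(q)m\big)\big\|\le\kappa .
\]
\end{itemize}
\end{lem}

For single states, versions of this lemma appear in \cite{CP,CPS,B2,Pei}.

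\begin{proof}
Let $f$ be continuous on $[-1,1]^2$ and let $s\in\R$. We bound the expected maximum of
\[
F_\zeta(m)+F_\zeta(m')+\frac sN\sum_kf(m_k,m_k')
\]
over pairs with overlaps as in b). We use Guerra's interpolation \cite{Gu} in Talagrand's form for two replicas \cite{T}, which needs only the convexity of $\xi$. To apply it, restrict the coordinates to a fine grid, replace the maximum by a free energy at low temperature, and then take $\e$ small. The bound is
\[
\mathcal R(s)-\int_0^1t\xi''(t)\zeta(t)\,dt+o_\e(1),
\]
where $\mathcal R(s)$ is the Parisi recursion applied to
\[
\phi_s(x,x'):=\max_{a,a'}\{ax+a'x'+\Lambda_\zeta(q,a)+\Lambda_\zeta(q',a')+sf(a,a')\}.
\]
In the recursion, the two fields start from $h$ and coincide on $[0,q]$, where the exponent is $\zeta(t)/2$. On $[q,q']$ only $x'$ moves, with exponent $\zeta(t)$.

Since $\phi_0=\Phi(q,x)+\Phi(q',x')$, we have $\mathcal R(0)=2\Phi(0,h)$, and the tilted law of $(x,x')$ is that of $(\sX_q,\sX_{q'})$. The maximizer in $\phi_0$ is unique, so the bound equals
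\[
2P+s\,\E f(\sM_q,\sM_{q'})+o(s)+o_\e(1).
\]
Taking $s=0$ and $m=m'$, and covering the levels by finitely many windows, gives a). Small $s$ of both signs and finitely many $f$ give b).

For c), let $x:=\nabla H(m)-\beta^2\chi(q)m$, $\tilde m:=\partial_x\Phi(q,x)$ and $m_s:=m+s(\tilde m-m)$. We have $\partial_t\Lambda_\zeta=-\frac{\beta^2}2(\partial_x^2\Phi+\zeta(t)a^2)$. Here $\partial_x^2\Phi$ is evaluated where $\partial_x\Phi=a$; it lies in $[0,1-a^2]$ and is continuous in $(t,a)$. By b) and \eqref{opt}, its average over the coordinates of $m$ is $\chi(q)+o_\e(1)$. The change of level from $m$ to $m_s$ therefore contributes $-s\beta^2\chi(q)\ip m{\tilde m-m}+s\,o(1)$ to $F_\zeta$, as $s,\e\to0$. The function $a\mapsto ax_k+\Lambda_\zeta(q,a)$ is $1$-strongly concave and maximal at $\tilde m_k$. Hence
\[
F_\zeta(m_s)-F_\zeta(m)\ge\tfrac s2\big(\|\tilde m-m\|^2-o(1)\big)-C\e .
\]
By a), the left side is at most $2\e$. Take $s$ small and then $\e$ small.
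\end{proof}

Finally, an overlap array satisfying the Ghirlanda-Guerra identities is nonnegative and is that of a Ruelle cascade, or a limit of such \cite[Chapter 2]{Pb}. We call it a \emph{Ruelle array}. Discretizing its values gives a cascade with finitely many levels. Consequently, every finite ultrametric pattern with values in the support of the overlap law is approximated with positive probability.

\section{Ultrametricity: proof of Theorem \ref{ultra}}\label{sec:ultra}

The statement on states follows from \eqref{ugibbs}. Given three $\e$-states, choose $\sigma^1,\sigma^2,\sigma^3$ successively in neighborhoods of them, as in the proof of Lemma \ref{weak} d). This shows that the spin triples with nearly the same overlaps have Gibbs probability at least $e^{-4\e N}$.

For triples $\sigma,\sigma'\in\Sigma_N^3$, let $R(\sigma,\sigma')$ be the matrix $(\ip{\sigma^i}{\sigma'^j})_{i,j\le3}$. Suppose that \eqref{ugibbs} fails for every $\e$. By concentration and compactness there are a matrix $Q$ with
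\begin{equation}\label{viol}
|Q_{13}|<\min\{|Q_{12}|,|Q_{23}|\}
\end{equation}
and numbers $N^{-1/10}\le\delta_N\to0$ such that, along a subsequence, w.h.p.
\[
G^{\otimes3}\big(|R(\sigma,\sigma)-Q|\le\delta_N\big)\ge e^{-N\delta_N}.
\]
We show that this is impossible.

\subsection*{The cavity description}
Let $\tilde G$ be the Gibbs measure on $\Sigma_N^3$ with Hamiltonian
\[
\sum_{i\le3}H(\sigma^i)-N\sqrt{\delta_N}\,|R(\sigma,\sigma)-Q|+N^{1/3}H^{\rm pert}(\sigma),
\]
where $H^{\rm pert}$ is Panchenko's Gaussian perturbation for vector spins \cite{Pv}. The last term is w.h.p. uniformly $O(N^{5/6})$. Hence $R(\sigma,\sigma)\to Q$ under $\tilde G$, and w.h.p.
\begin{equation}\label{dens}
\tilde G\le e^{o(N)}\,G^{\otimes3}.
\end{equation}

Removing site $N$ from the penalty changes it by $o(1)$. Removing it from the perturbation changes the covariance by $O(N^{-1/3})$. Neither change affects limits of Gibbs averages. So $\tilde G$ is asymptotically obtained from a cavity measure on $N-1$ sites by the tilt $\exp\sum_i\sigma_N^i(h+z^i)$, where $z$ is an independent Gaussian field with covariance $\beta^2R$. Moreover $h+z^i=\partial_NH(\sigma^i)+o(1)$.

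The self-overlap also converges to $Q$ under the cavity measure. The parameters of $H^{\rm pert}$ can therefore be chosen so that this measure satisfies the generalized Ghirlanda-Guerra identities of \cite{Pv} in the limit. The synchronization theorem of \cite{Pv} then says the following. Along a subsequence, the overlap matrices of distinct replicas $l,l'$ converge in law to $\pi(t_{ll'})$, where $(t_{ll'})$ is a Ruelle array and $\pi$ is a nondecreasing path of symmetric positive semidefinite matrices with $\tr\pi(t)=t$.

Let $v$ be the distribution function of $t_{12}$ and let $S\subset[0,3]$ be its support. A \emph{gap} is a component of $(0,3)\setminus S$. We take $\pi(0)=0$, $\pi(3)=Q$ and $\pi$ affine on gaps. As in the scalar case, define $\Psi_t$ on $\R^3$ and a diffusion $X$ by
\begin{gather*}
\partial_t\Psi+\tfrac{\beta^2}2\tr\big[\dot\pi\,(\nabla^2\Psi+v\,\nabla\Psi\nabla\Psi^{\sf T})\big]=0,\qquad\Psi_3(x)=\sum_i\log2\cosh x_i,\\
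dX_t=\beta^2v\,\dot\pi\,M_t\,dt+\beta\,\dot\pi^{1/2}dB_t,\qquad X_0=h\mathbf1,\qquad M_t:=\nabla\Psi_t(X_t).
\end{gather*}
The function $\Psi_t$ is smooth and convex, and $\Psi_t(x)-\sum_i|x_i|$ is bounded. The process $M$ is a martingale. Since the drift of $X$ is bounded,
\begin{equation}\label{sat}
\partial_i\Psi_t(x)\to\pm1\quad\text{as }x_i\to\pm\infty,\text{ uniformly in the other coordinates.}
\end{equation}

By the Bolthausen-Sznitman invariance \cite{BS}, the tilt leaves the law of $(t_{ll'})$ unchanged. Given this array, the limiting fields at site $N$ of the replicas are the endpoints $X_3$ of copies of $X$, two of which coincide up to time $t_{ll'}$ and then evolve independently. Given the fields, the spins at site $N$ are independent with means $\tanh X_3^i$. For step functions $v$ this is the invariance theorem \cite[Chapter 4]{Pb}. The general case follows by continuity in $v$, as in \cite{AJ}.

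Put $A_t:=\nabla^2\Psi_t(X_t)$ and $K(t):=\int_t^3v\,d\pi$. Symmetry between sites gives $\E[A_3+M_3M_3^{\sf T}]=Q$, and it gives the first of the identities
\begin{equation}\label{self}
\E M_tM_t^{\sf T}=\pi(t),\qquad\E A_t=K(t)\qquad(t\in S).
\end{equation}
The second follows from $d\,\E A=-v\,d\,\E MM^{\sf T}$ by integration by parts. In particular $3\notin S$. The conditional expectation of $X_3$ at time $t$ is
\[
L_t:=X_t+\beta^2K(t)M_t .
\]

\subsection*{The TAP description}
Write $q_i(t):=\pi_{ii}(t)$, let $W(t)$ be the range of $\pi(t)$, and set
\[
D(t):=\diag\big(\chi(q_i(t))\big)-K(t),\qquad\hat X_t:=X_t-\beta^2D(t)M_t .
\]
The matrix $D$ is the difference between the Onsager terms of the two descriptions. Our main task is to show that $D(t)$ vanishes on $W(t)$ for all $t\in S$.

\begin{lem}\label{link}
Let $t\le t'$ be in $S$, and write $q=q_i(t)$ and $q'=q_i(t')$. Then
\begin{equation}\label{star}
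M_t^i=\partial_x\Phi(q,\hat X_t^i)\quad\text{a.s.},\qquad(\hat X_t^i,\hat X_{t'}^i)\overset{\rm law}=(\sX_q,\sX_{q'}).
\end{equation}
Moreover $g(q)=q$ and $g'(q)\le1$. Finally, for $t\in S\cup\{3\}$,
\begin{equation}\label{energy}
\E\big[(L_t^i-h)M_t^i\big]=2\beta^2\int_0^{q_i(t)}\chi(s)\,ds .
\end{equation}
\end{lem}

\begin{proof}
Sample $2n$ replicas from $\tilde G$. Condition on the event that $\tr R$ is within $\tau$ of $t'$ for all pairs among the first $n$, and within $\tau$ of $t$ for all other pairs. This event has probability bounded below as $N\to\infty$. Let $m'$ and $m$ be the averages of the $i$-th components of the first and of the last $n$ replicas. By Lemma \ref{weak} b) and \eqref{dens}, both are w.h.p. $\e$-states once $\tau$ is small and $n$ is large. So Lemma \ref{rigid} applies to them.

Since $\nabla H$ is affine, the cavity description shows that $(m_N,\partial_NH(m),m_N',\partial_NH(m'))$ converges in law to $(M_t^i,L_t^i,M_{t'}^i,L_{t'}^i)$ as $N\to\infty$, $n\to\infty$ and $\tau\to0$. Symmetry between sites now gives \eqref{star}, and $g(q)=q$ follows from \eqref{self}.

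By Lemma \ref{rigid} a) we also have $F_\zeta(m)\le F(m)+2\e$. In the limit, $\zeta$ therefore minimizes $\TAP(\mu,\cdot)$, where $\mu$ is the law of $\sM_q$. If $\zeta(q)>0$, this minimizer has an atom at $q$ as a measure on $[q,1]$, and \eqref{opt} gives $g'(q)\le1$. Otherwise $q\le q_-$. On $[0,q_-]$ the process $\partial_x^2\Phi(s,\sX_s)$ is a martingale, so $g'(q)\le g'(q_-)\le1$.

By It\^o's formula and \eqref{opt},
\[
\E(\sX_q-h)\sM_q=\beta^2\int_0^q\big(\chi(s)+s\zeta(s)\big)ds=2\beta^2\int_0^q\chi(s)\,ds-\beta^2q\chi(q).
\]
As $L_t^i=\hat X_t^i+\beta^2\chi(q)M_t^i$, this is \eqref{energy} for $t\in S$. For $t=3$, the left side of \eqref{energy} is the limiting mean of $\ip{\nabla H(\sigma^i)-h\mathbf1}{\sigma^i}$. The function $P$ is differentiable in $\beta$, with $\beta\partial_\beta P=\beta^2\int_0^1\chi$ \cite{Pd}. Hence this observable concentrates exponentially at $2\beta^2\int_0^1\chi$ under $G$, and by \eqref{dens} also under $\tilde G$.
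\end{proof}

By Girsanov's theorem, $X_t$ has full support in $h\mathbf1+W(t)$. For $t\in S$, \eqref{self} shows that $\nabla\Psi_t$ maps this affine space into $W(t)$. By \eqref{sat}, $W(t)$ then contains the sign vector of each of its generic elements.

Group the indices with $q_i(t)>0$ into \emph{classes}, two indices being equivalent if their coordinates are proportional on $W(t)$. Crossing the hyperplane $\{w_i=0\}$ of $W(t)$ at a generic point flips exactly the signs in the class $I$ of $i$. So $W(t)$ contains a vector $e_I$ with entries $\pm1$ on $I$ and $0$ elsewhere. The dimension of $W(t)$ is at most the number of classes, so these vectors form a basis. In particular $M_t^i=\pm M_t^j$ within a class. We call the vectors $\sum_I\pm e_I$ the \emph{corners} of $W(t)$.

\begin{lem}\label{dyson}
Let $t\in S$, let $I$ be a class at time $t$, and let $i\in I$, with $e_I$ normalized by $(e_I)_i=1$. If $g'(q_i(t))=1$, or if $(D(t)e_I)_i\ge0$, then $D(t)e_I=0$.
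\end{lem}

\begin{proof}
We drop $t$ from the notation. The matrix $\Gamma:=\diag(\partial_x^2\Phi(q_j,\hat X^j))$ is positive and constant on classes, so $\Gamma W=W$. The first identity in \eqref{star} holds on all of $h\mathbf1+W$. Differentiating it along $w\in W$ gives
\[
Aw=\Gamma(w-\beta^2DAw).
\]
We know that $AW\subset W$, and this identity shows that $A$ is injective on $W$. Thus $A$ is positive definite on $W$, and $DW\subset W$. As symmetric operators on $W$,
\[
A=\Gamma-\beta^2\Gamma DA=\Gamma-\beta^2\Gamma D\Gamma+\beta^4\Gamma DAD\Gamma .
\]
By \eqref{opt}, \eqref{self} and Lemma \ref{link}, we have $\E\Gamma-\E A=D$ and $\beta^2\E\Gamma_{ii}^2=g'(q_i)$. Taking expectations and evaluating at $e_I$ yields
\[
\big(1-g'(q_i)\big)\,|I|\,(De_I)_i=-\beta^4\,\E\big[\Gamma_{ii}^2\,(De_I)^{\sf T}A\,(De_I)\big].
\]
Under either hypothesis the left side is nonnegative, which forces $De_I=0$.
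\end{proof}

\subsection*{Gaps}
Fix a gap $(a,b)$. Let $v$ be the constant value of $v(\cdot)$ on it, and put
\[
\Delta:=\pi(b)-\pi(a),\qquad Z_i:=\int_{q_i(a)}^{q_i(b)}\zeta(s)\,ds .
\]
Then
\begin{equation}\label{Djump}
D(a)=D(b)+\diag(Z_i)-v\Delta .
\end{equation}
Given $X_a=x$, the law of $X_b$ is the Gaussian law $\mathcal N(x,\beta^2\Delta)$ tilted by $e^{v\Psi_b}$. Gaussian integration by parts and \eqref{self} show that, across the gap, the left side of \eqref{energy} increases by $\beta^2[2(K(b)\Delta)_{ii}+v\sum_j\Delta_{ij}^2]$. This includes the last gap, where $v=1$, and a possible first gap $(0,\min S)$, where $v=0$. The columns of $\Delta$ lie in $W(b)$. Hence \eqref{energy} gives
\begin{equation}\label{E}
v\sum_j\Delta_{ij}^2=2\int_{q_i(a)}^{q_i(b)}\big(s-q_i(a)\big)\zeta(s)\,ds\qquad\text{whenever }D(b)W(b)=0 .
\end{equation}

\begin{lem}\label{gap}
Let $(a,b)$ be a gap with $a,b\in S$.
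\begin{itemize}
\item[a)] If $D(b)W(b)=0$, then $D(a)W(a)=0$. In this case $\Delta_{ij}\ne0$ only if $i$ and $j$ are in the same class at time $b$.
\item[b)] If $W(a)=W(b)$ and $\Delta_{ii}>0$, then $(D(a)e_I)_i\ge0$, where $I\ni i$ and $(e_I)_i=1$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\Delta_{ii}>0$. We estimate the tail of $\hat X_b^i-\hat X_a^i$ in two ways. By \eqref{star} and $|\sM|\le1$, for $s>0$,
\[
\E e^{s(\hat X_b^i-\hat X_a^i)}\le\exp\big(\tfrac12s^2\beta^2\Delta_{ii}+s\beta^2Z_i\big).
\]
For a lower bound, shift the Gaussian increment $X_b-X_a$ by $s\beta^2\Delta_{\cdot i}$. This produces the factor $\exp(\frac12s^2\beta^2\Delta_{ii})$. Then restrict the remaining Gaussian vector to the unit ball, and restrict $X_a$ to the unit ball around $h\mathbf1+\ell u$, where $u$ is a corner of $W(a)$ and $\ell$ is large. These restrictions cost a factor independent of $s$. The tilt contributes $\exp(s\beta^2v\sum_j|\Delta_{ij}|-O(1))$ as $s\to\infty$, and $M_a$ is close to $u$ by \eqref{sat}.

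Suppose that $(D(b)M_b)_i$ tends to a number $d$ on this event, as $s\to\infty$ and then $\ell\to\infty$. Comparing the terms linear in $s$ gives
\begin{equation}\label{tail}
v\sum_j|\Delta_{ij}|-d+(D(a)u)_i\le Z_i .
\end{equation}

a) Here $d=0$. Applying \eqref{tail} to $u$ and $-u$ gives $v\sum_j|\Delta_{ij}|\le Z_i$. Since $\zeta$ is nondecreasing, \eqref{E} now yields
\[
v\sum_j\Delta_{ij}^2\ \ge\ \Delta_{ii}Z_i\ \ge\ v\,\Delta_{ii}\sum_j|\Delta_{ij}| .
\]
Sum over $i$ and use $v>0$ and $2|\Delta_{ij}|\le\Delta_{ii}+\Delta_{jj}$. Equality must hold throughout. Thus $Z_i=v\sum_j|\Delta_{ij}|$, and $\Delta_{ij}\ne0$ implies $|\Delta_{ij}|=\Delta_{ii}=\Delta_{jj}$.

Let $\Delta_{ij}\ne0$ have sign $\varsigma$. By \eqref{self}, $M_b^i-\varsigma M_b^j=M_a^i-\varsigma M_a^j$ almost surely. Fix $X_a$ and send $X_b$ to infinity along $\Delta_{\cdot i}$. By \eqref{sat}, the common value is zero. So $i$ and $j$ are in the same class at time $b$, and $w_j=\varsigma w_i$ for $w\in W(b)$. It follows that $v\Delta w=\diag(Z_i)w$ on $W(b)\supset W(a)$, and \eqref{Djump} gives $D(a)W(a)=0$.

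b) The column $\Delta_{\cdot i}$ lies in $W(a)$, so some corner $u'$ agrees with its signs on its support. Take $u:=u'-2e_I$. By \eqref{sat}, $M_b\to u'$, so $d=(D(b)u')_i$. Also $\sum_j|\Delta_{ij}|=(\Delta u')_i$. By \eqref{Djump}, inequality \eqref{tail} reads $Z_i-2(D(a)e_I)_i\le Z_i$.
\end{proof}

\subsection*{Conclusion}
We show by descending through $S$ that
\begin{equation}\label{DW}
D(t)W(t)=0\qquad\text{for all }t\in S .
\end{equation}
On the last gap we have $v=1$ and $D(3)=0$, so \eqref{E} gives $\sum_j\Delta_{ij}^2\le\Delta_{ii}^2$. Thus $\Delta$ is diagonal there, $Z_i=\Delta_{ii}$, and $D(\max S)=0$.

Let $t^*$ be the infimum of those $t\in S$ for which \eqref{DW} holds on $S\cap[t,3]$. As $D$ is continuous and $W$ is nondecreasing, it holds at $t^*$. Suppose that $t^*>\min S$. By Lemma \ref{gap} a), $t^*$ is not the right end of a gap. So points of $S$ accumulate at $t^*$ from the left, and $W$ is constant on a left neighborhood of $t^*$. Take $t\in S$ in this neighborhood and a class $I\ni i$. Note that $De_I$ stays constant as long as $q_i$ does. There are three cases.
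\begin{itemize}
\item If $q_i(t)=q_i(t^*)$, then $D(t)e_I=D(t^*)e_I=0$.
\item If $g'(q_i(t))=1$, then $D(t)e_I=0$ by Lemma \ref{dyson}.
\item Otherwise $q_i(t)<q_i(t^*)$, and $q_i(t)$ is an isolated fixed point of $g$. All points of $q_i(S)$ are fixed points of $g$. Hence the last time $a$ with $q_i(a)=q_i(t)$ is the left end of a gap $(a,b)$, with $a\in S$, $b\le t^*$ and $\Delta_{ii}>0$. Lemmas \ref{gap} b) and \ref{dyson} give $D(t)e_I=D(a)e_I=0$.
\end{itemize}
This contradicts the definition of $t^*$ and proves \eqref{DW}.

Next we show that all entries of $\pi(t_0)$ are equal, where $t_0:=\min S$. We may assume $t_0>0$. Then \eqref{E} with $v=0$ gives $q_i(t_0)\le q_-$ for all $i$. The vector $X_{t_0}$ is Gaussian, $M_{t_0}^i=\partial_x\Phi(q_i(t_0),X_{t_0}^i)$, and $\Phi$ solves the backward heat equation below $q_-$. So by \eqref{self}, every entry of $\pi(t_0)$ is a fixed point of
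\[
f(r):=\E\,\partial_x\Phi(q_-,h+z)\,\partial_x\Phi(q_-,h+z'),
\]
where $z,z'$ are centered Gaussians with variances $\beta^2q_-$ and covariance $\beta^2r$. By the Hermite expansion, $f$ is a power series with nonnegative coefficients. It is not affine, because $\partial_x\Phi$ is bounded and nonconstant. By \eqref{opt}, $f(q_-)=q_-$ and $f'(q_-)=g'(q_-)\le1$. Hence $|f'|<1$ on $(-q_-,q_-)$, and $q_-$ is the only fixed point.

For $i\ne j$, the times at which $\pi_{ii}=\pi_{jj}=|\pi_{ij}|$ form an interval $[0,s_{ij}]$, because the kernel of $\pi$ is nonincreasing. We have $s_{ij}\ge t_0$, and $s_{ij}$ is not interior to a gap. We claim that $\pi_{ij}$ is constant on $[s_{ij},3]$.

It is constant on the gaps in this interval, by Lemma \ref{gap} a) and the discussion of the last gap. Let $t\in S$ with $t>s_{ij}$. If $q_i(t)q_j(t)=0$, then $\pi_{ij}$ vanishes on $[0,t]$. Otherwise $i$ and $j$ are in different classes. As there are only three indices, one of these classes is a singleton, and \eqref{DW} gives $\int_t^3v\,d\pi_{ij}=-D_{ij}(t)=0$. Differentiating, and using $v>0$, we get $\dot\pi_{ij}=0$ almost everywhere on $S\cap(s_{ij},3]$. Since $\pi$ is Lipschitz, the claim follows.

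Thus $|Q_{ij}|=q_i(s_{ij})$. At time $s:=\min\{s_{12},s_{23}\}$ all entries of $\pi$ have the same modulus, so $s_{13}\ge s$. Therefore
\[
|Q_{13}|\ge q_1(s)=q_2(s)=\min\{|Q_{12}|,|Q_{23}|\},
\]
which contradicts \eqref{viol}. \qed

\section{The GREM law: proof of Theorems \ref{count} and \ref{grem}}\label{sec:grem}

For a mixture $\psi$, let $Y^\psi$ be a centered Gaussian field with covariance $N\psi(\ip xy)$, independent of $H$. Given $\eta>0$, let $F^\psi$ and $Z^\psi$ be the TAP free energy and the partition function of $H+\sqrt\eta\,Y^\psi$. We write $\E'$ for the expectation given $H$, and $B(m,r)$ for closed balls in the cube. For continuous $\psi$ put
\[
a(\psi,q):=\frac12\int_q^1\zeta(t)\,d\psi(t)=\frac12\int\big[\psi(1)-\psi(t\vee q)\big]\,\zeta(dt).
\]

We use the following convention. A statement $A\lesssim B$ about \emph{good} states means that for every $\kappa>0$ there is $\e_0>0$ with this property: for every $\eta\le\e_0$, w.h.p. $A\le B+\kappa\eta$ holds simultaneously for all $\e_0$-states and all sets involved. Neighborhoods have arbitrary parameters $(k,\tau)$ that do not depend on $N$, and $\e_0$ does not depend on these parameters. We write $\approx$ if both $\lesssim$ and $\gtrsim$ hold.

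\subsection*{The response of a state}
We show that the surroundings of a good state of level $q$ gain $\eta a(\psi,q)$ from the perturbation.

\begin{lem}\label{resp}
\begin{itemize}
\item[a)] For good $m$ of level $q$,
\[
\E'F^\psi(m)\approx F(m)+\eta a(\psi,q)-\tfrac\eta2\psi'(q)\chi(q).
\]
\item[b)] For convex sets $U$ containing a good state, and mixtures $\psi_1$ (possibly zero) and $\psi_2$,
\[
\E'\sup_UF^{\psi_1+\psi_2}\lesssim\E'\sup_{m\in U}\big[F^{\psi_1}(m)+\eta\,a(\psi_2,\|m\|^2)\big].
\]
\end{itemize}
\end{lem}

\begin{proof}
a) By continuity we may take $m\in(-1,1)^N$. Let $\nu$ be the minimizer defining $F^\psi(m)$, and let $g,c$ refer to it. The function $\eta\mapsto\E'F^\psi(m)$ is Lipschitz. By the envelope theorem, the Feynman-Kac formula and \eqref{opt}, its derivative is almost everywhere
\[
\frac12\int_q^1\psi''(t)\big[c(t)+\nu(t)(g(t)-t)\big]dt=\frac12\int_q^1\nu(t)\big(\psi'(t)-\psi'(q)\big)dt .
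\]
By Lemma \ref{rigid} a), $\zeta$ minimizes $\TAP(\mu_m,\cdot)$ up to $2\e_0$. Compactness, continuity and uniqueness of the minimizer give $\int_q^1|\nu-\zeta|\to0$ as $\e_0,\eta\to0$, uniformly in $m$. This proves a).

b) Put $\tilde H:=H+\sqrt\eta\,Y^{\psi_1}$ and $\tilde\xi:=\xi+\eta\psi_1$. Let $Y_1,\dots,Y_{n'}$ be independent copies of $Y^{\psi_2}$. Let $F_j$ be the TAP free energy of $\tilde H+\sqrt\eta\,Y_j$, and let $m^j\in U$ nearly maximize it. By concentration, each $F_j(m^j)$ is close to $\E[\sup_UF_1\,|\,\tilde H]$. Some $n$ of these points, which we relabel as the first $n$, form a centered $\tau$-star around a point $m\in U$. Below, $o(1)$ refers to $\tau\to0$ with $n\ge1/\tau$ large and $\eta$ fixed.

As in the proof of Lemma \ref{weak} d),
\[
\frac1n\sum_{j\le n}F_j(m^j)\le\tilde T(m)+o(1),
\]
where $\tilde T$ is defined like $T$, with tolerance $C\tau$ and with Hamiltonian $\tilde H+\sqrt\eta\,Y_j$ for the $j$-th replica. In bounding $\tilde T$ we may move $m$ to a grid of mesh $\tau$ in $[-1+\tau,1-\tau]^N$. The variable $\tilde T(m)-\tilde H(m)/N$ is subgaussian with variance $O(\tau/N)$. So it is within $o(1)$ of its mean, simultaneously on the whole grid.

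We bound this mean for a fixed $m$ of level $q$. Let $\nu$ be the minimizer defining $F^{\psi_1+\psi_2}(m)$, and let $\Phi_\nu,\Lambda_\nu$ refer to the mixture $\tilde\xi+\eta\psi_2$. Let $\lambda_k=O(\log(1/\tau))$ attain the infimum in $\Lambda_\nu(q,m_k)$. On a star we have $\|n^{-1}\sum_j(\sigma^j-m)\|=O(\sqrt\tau)$. At a cost $o(1)$, we may thus add the term $(\lambda-\nabla\tilde H(m))\cdot(\sigma-m)$ to the Hamiltonian of each replica. We then drop the constraints between replicas.

What remains is one replica in the band $|\ip{\sigma-m}m|\le C\tau$. Its Hamiltonian is $\lambda\cdot(\sigma-m)$ plus a centered Gaussian field with covariance $Nf(\ip\sigma{\sigma'})+O(\tau N)$, where
\[
f(t):=\tilde\xi(t)-\tilde\xi(q)-\tilde\xi'(q)(t-q)+\eta\psi_2(t).
\]
Since $f$ is convex, Guerra's bound applies with the measure $\nu$ on $[q,1]$. With $z$ a standard Gaussian, the mean is at most
\[
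\frac1N\sum_k\Big[\E\,\Phi_\nu\big(q,\lambda_k+z\sqrt{\eta\psi_2'(q)}\big)-\lambda_km_k\Big]-\frac12\int_q^1tf''(t)\nu(t)\,dt+o(1).
\]
By Taylor's formula and \eqref{opt}, this is the deterministic part of $F^{\psi_1+\psi_2}(m)-H(m)/N$ plus $\frac\eta2\psi_2'(q)\int_q^1\nu+O(\eta^{3/2})+o(1)$.

As $U$ contains an $\e_0$-state, these bounds show that the center $m$ is an $(\e_0+C\sqrt\eta)$-state. The proof of a) therefore applies to it, and yields $\tilde T(m)\lesssim F^{\psi_1}(m)+\eta a(\psi_2,q)$.
\end{proof}

The negative term in a) is recovered by letting the state move slightly. Call a neighborhood $U$ of $m_0$ \emph{adapted} if $F(m)\le F(m_0)+\eta^2$ and $|\ip{m-m_0}{m_0}|\le\eta$ for all $m\in U$. By Lemma \ref{weak} d), every neighborhood contains an adapted one. On an adapted neighborhood,
\begin{equation}\label{pyth}
\|m\|^2\ge\|m_0\|^2+\|m-m_0\|^2-2\eta .
\end{equation}
We write $\mathcal L(\psi):=N^{-1}\E'\log Z^\psi(U)$.

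\begin{lem}\label{local}
Let $r>0$. For good $m_0$ of level $q_0\in[q_-,(1+q_+)/2]$ and neighborhoods $V$ of $m_0$,
\[
\E'\sup_{V\cap B(m_0,r)}F^\psi\gtrsim F(m_0)+\eta a(\psi,q_0).
\]
\end{lem}

\begin{proof}
We may assume that $r$ is small. Fix a small $\omega>0$. From a finite grid choose $s\in(q_0,q_0+r^2/8)$ such that $a(\psi,s)\ge a(\psi,q_0)-\omega$ and $s-q_0$ is bounded below uniformly in $q_0$.

Let $f:=(\psi-\psi(s))_+$ on $[-1,1]$, and $f:=0$ on the complex disc $\{|z|\le s\}$. By Mergelyan's theorem, $f$ is a uniform limit of polynomials $\phi=\sum_kc_kz^k$ on the union of these two sets. We may take $\phi$ real and even with $c_0=0$. Cauchy's estimates make $\max_k|c_k|s^k$ as small as we wish. For a good approximation and a large even $p$, the mixture $\psi_2:=\sum_k|c_k|t^k+(t/s)^p$ therefore satisfies
\[
\sup_{[-1,1]}|\phi-f|\le\omega,\qquad(\phi+\psi_2)'(q_0)\le\omega,\qquad a(\psi_2,q_0)-a(\psi_2,q_0+\tfrac{r^2}2)\ge a(\psi,0)+1 .
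\]
The last inequality uses $\zeta(q_-+r^2/4)>0$. Note that $\phi+\psi_2$ is a mixture.

Let $U\subset V$ be adapted. We have $a(f,q_0)=a(\psi,s)$, so Lemmas \ref{weak} a) and \ref{resp} a) give
\[
\mathcal L(\phi+\psi_2)\gtrsim F(m_0)+\eta\big[a(\psi+\psi_2,q_0)-3\omega\big].
\]
On $[-1,1]$ the function $\psi-f$ is maximal at $1$. Gaussian interpolation thus gives $\mathcal L(\psi+\psi_2)\ge\mathcal L(\phi+\psi_2)-\omega\eta$. By Lemma \ref{weak} c) with $I=[-1,1]$ and Lemma \ref{resp} b),
\[
\E'\sup_{m\in U}\big[F^\psi(m)+\eta a(\psi_2,\|m\|^2)-\eta a(\psi_2,q_0)\big]\gtrsim F(m_0)+\eta\big[a(\psi,q_0)-4\omega\big].
\]
By Lemma \ref{resp} b), $\E'\sup_UF^\psi\lesssim F(m_0)+\eta a(\psi,0)$. So by \eqref{pyth}, the expected supremum of the bracket over $U\setminus B(m_0,r)$ is $\lesssim F(m_0)-\eta$. All these suprema concentrate, so the lower bound is achieved inside $B(m_0,r)$. There the bracket is at most $F^\psi+O(\eta^2)$, again by \eqref{pyth}.
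\end{proof}

\begin{lem}\label{desc}
Let $\psi$ be a mixture in which all of $t^2,t^4,\dots$ occur, let $q\in\supp\zeta$, and let $\theta>0$. For good $m_0$ of level $q_0\in[q_-,q]$ and adapted $U$,
\[
\E'\sup\big\{F^\psi(m):\ m\in U,\ \big|\|m\|^2-q\big|\le\theta\big\}\gtrsim F(m_0)+\eta a(\psi,q_0).
\]
\end{lem}

\begin{proof}
For every mixture $\tilde\psi$ we have $\mathcal L(\tilde\psi)\approx F(m_0)+\eta a(\tilde\psi,q_0)$. The upper bound follows from Lemmas \ref{weak} c) and \ref{resp} b) and from \eqref{pyth}. For the lower bound, apply Lemma \ref{local} to $U$ with its tolerances halved, and then apply Lemma \ref{weak} a).

Fix $\eta$ and any sequence of triples $(H,m_0,U)$ for which these estimates hold. To the Gibbs measure of $H+\sqrt\eta\,Y^\psi$ on $U\cap\Sigma_N$, add a perturbation of size $o(N)$ that enforces the Ghirlanda-Guerra identities \cite[Section 3.2]{Pb}. Along subsequences, the overlaps converge to a Ruelle array.

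The function $\mathcal L$ is convex in the square root of the coefficient of $t^k$. Its derivative in that coefficient is $\frac\eta2$ times one minus the $k$-th moment of the overlap. For small $\e_0$, any fixed number of even moments of the limiting overlap are therefore close to those of $t\vee q_0$ under $\zeta$. So its law charges $I:=(q-\theta/2,q+\theta/2)$.

With probability bounded below, $n'$ samples then have all their overlaps in $I$. Removing the $o(N)$ perturbation changes Gibbs probabilities by a factor $e^{o(N)}$. By Lemma \ref{weak} c), the supremum in the statement exceeds $\mathcal L(\psi)-\eta^2$ with probability bounded below. Concentration completes the proof.
\end{proof}

\subsection*{Counting}
Fix $q\in\supp\zeta$ with $q>q_-$, and put $z:=\zeta(q-)>0$. The first proposition says that a large family of states has a better state near its convex hull. The second says that every good state has many descendants.

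\begin{prop}\label{upper}
Let $\kappa>0$. For all small $\rho$ and all $r>0$ there is $\e_0>0$ such that, for every $\gamma\in(0,\e_0]$ and every $(k,\tau)$, the following holds w.h.p. Let $A$ be a $\rho$-separated set of at least $e^{N\gamma}/2$ $\e_0$-states with levels in $[(q_-+q)/2,\,q+\rho^{5/2}]$. Let $U$ be a convex set that contains, for each $m\in A$, the intersection $V_m$ of $B(m,r)$ with a $(k,\tau)$-neighborhood of $m$. Then
\[
\sup_UF\ge\min_AF+\frac{\gamma}{(1+\kappa)z}.
\]
\end{prop}

\begin{proof}
Pass to a subset of $e^{N\gamma+O(1)}$ points with levels in $[s-\rho^{5/2},s]$, where $s\le q+\rho^{5/2}$ belongs to a finite grid. Each point has at most one other point within distance less than $\rho/2$ of its antipode. After discarding at most half of the points, we thus have $|\ip m{m'}|\le s-\rho^2/8$ for distinct $m,m'\in A$.

Let $\psi(t):=(t/s)^p$, with $p$ an even integer closest to $\rho^{-9/4}$, and fix a small $\omega>0$. As $\rho\to0$, the variances of $Y^\psi/\sqrt N$ on $A$ tend to one and the covariances tend to zero. For small $\rho$, the Sudakov-Fernique inequality and $p\rho^{5/2}\to0$ give
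\[
\frac1N\E'\max_AY^\psi\ge(1-\omega)\sqrt{2\gamma},\qquad a(\psi,0)-a(\psi,s)\le\frac z2+\omega .
\]
Put $\Xi_m:=\sup_{V_m}F^\psi-\sqrt\eta\,Y^\psi(m)/N$. By Lemma \ref{local}, $\E'\Xi_m\gtrsim F(m)+\eta a(\psi,s)$. Moreover $\Xi_m$ is subgaussian with variance $C_\psi\eta r^2/N$. We may decrease $r$ so that $C_\psi r^2\le\omega^2$. A union bound over $A$ then gives
\begin{align*}
\E'\sup_UF^\psi&\ge\frac{\sqrt\eta}N\,\E'\max_AY^\psi+\E'\min_{m\in A}\Xi_m\\
&\gtrsim\min_AF+\eta a(\psi,s)+(1-2\omega)\sqrt{2\gamma\eta}.
\end{align*}
By Lemma \ref{resp} b), the left side is $\lesssim\sup_UF+\eta a(\psi,0)$. Hence
\[
\sup_UF-\min_AF\ge(1-2\omega)\sqrt{2\gamma\eta}-\eta\,(z/2+2\omega).
\]
Take $\eta=2\gamma/z^2$ and $\omega$ small.
\end{proof}

\begin{prop}\label{lower}
Let $\kappa,\theta>0$. For all small $\rho$ there is $\e_0>0$ such that, for every $\e\in(0,\e_0]$ and every $(k,\tau)$, the following holds w.h.p. Let $m_0$ be an $\e_0$-state of level $q_0\in[q_-,q-\theta]$. Then every $(k,\tau)$-neighborhood $V$ of $m_0$ contains a $2\rho$-separated set of at least $e^{N(1-\kappa)z\e}$ points with levels in $I_\rho(q)$ and with $F\ge F(m_0)-\e$.
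\end{prop}

\begin{proof}
Fix a small $\omega>0$. Let $\psi$ be $(t/q)^p$ plus a small multiple of $\sum_{j\ge1}(t/4)^{2j}$, with $p$ large and even, so that
\[
\psi(q)\le1+\omega,\qquad a(\psi,q-\theta)-a(\psi,q)\ge z/2-\omega .
\]
Let $U^+\subset V$ be adapted, and let $U$ be $U^+$ with its tolerances halved. Put
\[
U':=\{m\in U:\|m\|^2\le q+\rho^3\},\qquad u:=(F(m_0)-F)/\eta .
\]
The set $U'$ is convex, and $u\ge-\eta$ on $U^+$. For $x\in\{0,\omega,2\omega,\dots\}$, let $A_x$ be a maximal $2\rho$-separated subset of $\{m\in U':\|m\|^2\in I_\rho(q),\ u(m)\le x\}$. Write $|A_x|=e^{N\eta s_x}$.

Let $m^*$ maximize $F^\psi$ among the points of $U$ with level within $\rho^3$ of $q$. By Lemma \ref{desc} and concentration, with conditional probability tending to one,
\begin{equation}\label{mstar}
F^\psi(m^*)\ge F(m_0)+\eta\big[a(\psi,q)+z/2-2\omega\big].
\end{equation}
With the coupling $Y^{4\psi}=2Y^\psi$ we have $F=2F^\psi-F^{4\psi}+O(\eta)$. Also $\sup_UF^{4\psi}\le F(m_0)+O(\eta)$ by Lemma \ref{resp} b). Hence $u(m^*)\le K_0$, with a constant $K_0$ depending only on $\psi$.

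We now cover the possible positions of $m^*$ by few sets that depend only on $H$. Let $j_0:=\lceil(K_0+1)/\omega\rceil$ and $r_j:=2\cdot4^j\rho$, and let $u_j$ be the minimum of $u$ on $U'\cap B(m^*,r_j)$. These numbers are nonincreasing and lie in $[-\eta,K_0]$, so $u_j-u_{j+1}\le\omega$ for some $j<j_0$. Let $x$ be the smallest grid value with $u_j\le x$.

For small $\rho$, the point attaining $u_j$ has its level in $I_\rho(q)$. So some $b\in A_x$ lies within $2r_j$ of $m^*$. The convex set $O:=U'\cap B(b,2r_j)$ contains $m^*$ and is contained in $B(m^*,r_{j+1})$. Therefore $u\ge x-2\omega$ on $O$.

For each $x\le K_0+\omega$, there are at most $j_0|A_x|$ sets of this form on which $u\ge x-2\omega$, and they do not depend on $Y^\psi$. For small $\rho$, Lemma \ref{resp} b) shows that each of them satisfies
\[
\E'\sup_OF^\psi\le F(m_0)+\eta\big[a(\psi,q)-x+4\omega\big].
\]
The supremum is subgaussian with variance $(1+2\omega)\eta/N$. Comparing a union bound with \eqref{mstar}, we find $x\le K_0+\omega$ with
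\begin{equation}\label{s1}
\sqrt{2(1+2\omega)s_x}\ge x+z/2-7\omega .
\end{equation}
On the other hand,
\begin{equation}\label{s2}
s_x\le(1+\omega)z(x+\omega).
\end{equation}
Indeed, otherwise Proposition \ref{upper} would give $\sup_{U^+}F\ge F(m_0)+\omega\eta$, although $U^+$ is adapted.

The inequality $(x+z/2)^2\le2zx$ holds only at $x=z/2$. So \eqref{s1} and \eqref{s2} force $x\to z/2$ and $s_x\to z^2/2$ as $\omega\to0$, regardless of the value of $K_0$. Choose $\eta:=2\e/((1+\kappa/2)z)$. For small $\omega$ we get $x\eta\le\e$ and $\eta s_x\ge(1-\kappa)z\e$, so $A_x$ is the required set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{count}]
Suppose that $\mathcal N_N\ge e^{N\gamma}$ with $\gamma=(1+\kappa)^2z\e$. Proposition \ref{upper}, with $U$ the whole cube, gives $\sup F\ge P+\kappa\e$. This is excluded by Lemma \ref{rigid} a). For the lower bound, \eqref{cps} provides a $\kappa\e$-state of level $q_-$. Apply Proposition \ref{lower} to it, with $(1-\kappa)\e$ in place of $\e$. Since $\kappa$ is arbitrary, the theorem follows.
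\end{proof}

\begin{proof}[Proof of Theorem \ref{grem}]
Write $z_k:=\zeta(q_k-)$.

i) By \eqref{cps}, we can take as the root a $(\kappa\e/2)$-state of level $q_-$. Put $\e_k:=\gamma_k/((1-\kappa/2)z_k)$, so that $\sum_k\e_k\le(1-\kappa/2)\e$. Given a node $m$ of depth $k-1$, we choose its children $m^1,m^2,\dots$ one at a time, each with $F\ge F(m)-\e_k$.

Suppose that $j<n_k$ children have been chosen. The quadratic form $w\mapsto j^{-1}\sum_{a\le j}\ip{m^a-m}w^2$ has trace at most $4$. Let $V$ be the neighborhood of $m$ whose test vectors are the top $\ell$ unit eigenvectors of this form, with tolerance $1/\ell$. For $x\in V$, the form is $O(1/\ell)$ at $x-m$. By Proposition \ref{lower}, $V$ contains $n_k$ admissible points that are $2\rho$-separated. Each earlier child is at distance less than $\rho$ from at most one of them, so one of them can be added.

In the end, $n_k^{-2}\sum_{a,b}\ip{m^a-m}{m^b-m}^2=O(1/\ell+1/n_k)$. This is the squared Hilbert-Schmidt norm of the form in \eqref{centre}, which therefore holds for large $\ell$.

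ii) Put $\gamma_k':=\min\{\gamma_k,2\e\}$. Since $z_k\le1$, we still have $\sum_k\gamma_k'/z_k\ge(1+\kappa)\e$. Choose radii with $r_{k-1}=\sqrt{6r_k}$ and $r_0\le\rho^3$, and let $\omega:=\kappa/8$. Suppose that a tree exists whose leaves are $\e$-states. We show by backward induction that, within distance $r_k$ of every node of depth $k$, there is a point with
\[
F\ge x_k:=P-\e+\sum_{j>k}\frac{\gamma_j'}{(1+3\omega)z_j}.
\]
For $k=n$ this is the assumption. For $k=0$ it contradicts Lemma \ref{rigid} a), because $x_0>P$.

Assume the claim at depth $k$, and let $m$ be a node of depth $k-1$. The points attached to its children are $\rho/2$-separated, and their levels are admissible in Proposition \ref{upper}. Take up to $n'$ vectors $w$ with $\|w\|\le2$. If $\tau\le r_k^2/(8n')$, then \eqref{centre} shows that at least half of the children $m^a$ satisfy $|\ip{m^a-m}w|\le r_k$ for all these $w$. Apply Proposition \ref{upper} to the points attached to these children, with $r=r_k$ and with $U$ the convex hull of the balls $B(m^a,2r_k)$. We obtain a point $\bar m$ with
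\[
F(\bar m)\ge x_k+\frac{\gamma_k'}{(1+2\omega)z_k},\qquad|\ip{\bar m-m}w|\le5r_k\quad\text{for all these }w .
\]
Repeating this, we find such points $\bar m^1,\dots,\bar m^{n'}$ with $|\ip{\bar m^i-m}{\bar m^j-m}|\le5r_k$ for $i\ne j$. For large $n'$ they contain a centered star of arbitrarily large size and arbitrarily small tolerance. Its center is within $\sqrt{6r_k}=r_{k-1}$ of $m$. By Lemma \ref{weak} d), the center has $F\ge x_{k-1}$. This completes the induction.
\end{proof}

\end{document}
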